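# Sums of Boundedly Many Squares on Compact Real Varieties and Universal Approximation by Manifold-Valued Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmüdgen's Positivstellensatz writes every strictly positive polynomial on a compact real variety as a sum of squares, but it does not bound the number of squares. We show that $2^{6d+1}$ squares suffice in dimension $d$, whatever the variety and the polynomial. On the $d$-torus, $2^d+1$ suffice. We deduce that the Pythagoras number of a compact real algebraic set is finite if and only if its dimension is at most two. This settles, for all compact surfaces, the case left open by Choi, Dai, Lam and Reznick (1982). Our last main result shows that homotopy is the only obstruction to approximation by polynomial maps into an orbit of a sufficiently large rotation group, and that the classical Jackson rates hold. As applications, we bound the lengths of the certificates of Schmüdgen, Putinar and Reznick, and we obtain universal sphere-valued networks that need no readout layer. The proofs resemble the controlled approximation scheme of Kratsios and Papon (2022) in working locally, here with the map sending a tuple of polynomials to the sum of its squares.

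## 1. Introduction

Sums of squares have been the standard certificates of positivity since Hilbert's seventeenth problem. Pfister (1967) proved that a non-negative rational function on a real variety of dimension $d$ is a sum of $2^d$ squares of rational functions. Mahé (1990) obtained bounds of the same kind for algebras without real points, and for positive functions when nowhere vanishing denominators are allowed.

On compact sets, strictly positive polynomials need no denominators. This is the theorem of Schmüdgen (1991). Its relatives treat quadratic modules (Putinar, 1993), definite forms (Reznick, 1995) and trigonometric polynomials (Dritschel, 2004), and they underlie polynomial optimization (Lasserre, 2001). However, Pfister's bound is lost. The available estimates for the number of squares grow with the degree of the certificate (see Choi, Lam and Reznick, 1995).

There is reason to expect such growth. The *Pythagoras number* of a ring is the supremum of the numbers of squares needed to write its sums of squares. Choi, Dai, Lam and Reznick (1982) proved that it is finite for real affine curves, infinite for the plane, and infinite for real algebraic sets of dimension at least three. This leaves the other surfaces. Błachut and Kowalczyk (2024) found further surfaces with infinite Pythagoras number. Scheiderer (2006) proved that non-negative polynomials on non-singular compact surfaces are sums of squares, without a bound on their number. To our knowledge, finiteness has remained undecided even for the two-sphere.

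This paper asks whether the theorems of Pfister and Schmüdgen can hold simultaneously, and what happens on compact surfaces when zeros are allowed.

### Contributions

We answer both questions. Theorem 5 bounds the number of squares in Schmüdgen's theorem in terms of the dimension alone. Theorem 6 shows that every compact surface, singular or not, has finite Pythagoras number.

A polynomial map into a sphere is a representation of $1$ as a sum of a *prescribed* number of squares. Our methods therefore also give approximation theorems. Bochnak and Kucharz (2022) showed that homotopy is the only obstruction to approximating maps into homogeneous spaces by *quotients* of polynomials. Theorem 9 removes the denominators for orbits of large rotation groups, on every compact real algebraic set. It also gives the rate $D^{-\alpha}$ in degree $D$ for $C^\alpha$ maps on smooth domains of any dimension. The closest published rate that we know is $D^{-\alpha+\varepsilon}$, for loops in $SU(N)$ and $\alpha>1$ (Oswald and Shingel, 2006).

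### Our Approach

Kratsios and Papon (2022) treat manifold-valued approximation as a local problem. They linearize at a reference point, bound from below the radius on which the linearization can be inverted, and apply Euclidean approximation within that radius. They also replace a target by a better function that agrees with it on the data. The following steps resemble this scheme.

1. We linearize $(q_j)_j\mapsto\sum_jq_j^2$ at a highly oscillating representation of $1$, and bound the radius of solvability independently of the degree.
2. One additional square, obtained by Euclidean approximation, brings any positive polynomial on a cube within this radius.
3. We replace a positive polynomial on a variety by one that agrees with it there and is positive on a whole cube.

The passage back from the cube needs a second reference point, which we construct from the absence of real points at infinity.

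Several ingredients have precedents. Fröberg, Ottaviani and Shapiro (2012) used a tangent space computation to bound the number of squares for a *generic complex* form, and Scheiderer (2017) drew consequences for typical real forms. Extending positivity to a larger set appears in Schweighofer (2002). Our treatment of zeros is modelled on the local-global arguments of Scheiderer (2006) and of Burgdorf, Scheiderer and Schweighofer (2012). Factoring a group-valued map into elementary pieces is the method of Oswald and Shingel (2006).

### Organization of Paper

Section 2 states the results that we quote. Section 3 contains the main results on sums of squares, first locally and then globally. Section 4 treats manifold-valued approximation. The proofs are in the appendix.

### Notation and Standing Assumptions

The *length* of an element of a commutative ring $R$ is the least number of squares in $R$ whose sum it is. We write $p(R)$ for the Pythagoras number. For tuples over $R$, put $u\cdot v=\sum_ju_jv_j$ and $|v|^2=v\cdot v$. For a real algebraic set $X$, the ring of polynomial functions on $X$ is $\mathbb R[X]$.

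The set of *real points* of $R=\mathbb R[x_1,\dots,x_N]/J$ is $X(R)=\operatorname{Hom}_{\mathbb R}(R,\mathbb R)$. It is identified with the real zero set of $J$.

**Assumption 1 (Compact Real Points).** The algebra $R$ is finitely generated over $\mathbb R$, its Krull dimension is at most $d$ for some integer $d\ge1$, and $X(R)$ is compact.

Singularities, nilpotents and an empty $X(R)$ are allowed. For $I\subseteq[n]=\{1,\dots,n\}$, put
$$w_I(Z)=\prod_{i\in I}(1-Z_i^2).$$
We also use the constant
$$\nu_d=1+\binom{3d}{d}(2^d+d-1)<2^{4d-1}.\tag{1}$$
Here $\nu_1=7$. For $d\ge2$, the inequality follows from $\binom{3d}{d}\le3\cdot8^{d-1}$ and $2^d+d-1\le\frac54 2^d$.

## 2. Background

### 2.1 Sums of Squares

We use four published results, along with standard commutative algebra.

**Fact A (Schmüdgen, 1991).** Under Assumption 1, every element of $R$ that is positive on $X(R)$ is a sum of squares in $R$.

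**Fact B (Mahé, 1990).** In a finitely generated $\mathbb R$-algebra of dimension at most $e$ without real points, $-1$ is a sum of $2^{e+1}+e-1$ squares.

**Fact C (Fernando, Ruiz and Scheiderer, 2006).** Let $k$ be a real field such that $-1$ is a sum of $\tau$ squares in every finite non-real extension of $k$. Then every positive semidefinite quadratic form in $r$ variables over $k[Y]$ is a sum of $2r\tau$ squares of linear forms over $k[Y]$.

We need only the case $k=\mathbb R((Y_1))$, where $\tau=1$.

**Fact D (Choi, Dai, Lam and Reznick, 1982).** One has $p(\mathbb R[x_1,x_2])=\infty$. Also $p(\mathbb R[X])=\infty$ for every real algebraic set $X$ of dimension at least three.

### 2.2 Euclidean Approximation

Let $\mathcal T_M$ be the space of real trigonometric polynomials on $(\mathbb R/2\pi\mathbb Z)^n$ of degree at most $M$ in each variable. The Wiener norm $\|e\|_A=\sum_j|\hat e(j)|$ is submultiplicative. The Cauchy–Schwarz inequality gives
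$$\|e\|_A\le(4M+1)^{n/2}\|e\|_\infty\qquad(e\in\mathcal T_{2M}).\tag{2}$$

For $\alpha=r+\beta$, with $r\ge0$ an integer and $0<\beta\le1$, the class $C^\alpha$ consists of the $C^r$ maps whose derivatives of order $r$ are $\beta$-Hölder. *Jackson's theorem* approximates a $C^\alpha$ function on a cube within $O(D^{-\alpha})$ by polynomials of degree at most $D$.

*Bernstein's theorem* concerns a real function on $[-1,1]$ that extends holomorphically, with bound $B$, to the interior of the ellipse with foci $\pm1$ and sum of semi-axes $\rho>1$. It approximates the function within $2B\rho^{-K}/(\rho-1)$ by a real polynomial of degree at most $K$.

## 3. Main Results on Sums of Squares

### 3.1 Controlled Representation Near a Reference Point

Our first local result plays the role of the universality radius of Kratsios and Papon. Its radius does not depend on the degree.

**Proposition 2 (A Degree-Independent Radius).** *Let $n,M\ge1$, and let $e\in\mathcal T_{2M}$ satisfy $\|e\|_A\le2^{-n-1}$.*

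*(i) The function $1+e$ is a sum of $2^n$ squares of elements of $\mathcal T_M$.*

*(ii) If $e(t)=E(\cos t_1,\dots,\cos t_n)$ for a real polynomial $E$, then*
$$1+E=\sum_{I\subseteq[n]}w_I\,p_I^2$$
*for real polynomials $p_I$ of degree at most $M$ in each variable.*

The second local result gives no estimate of the radius, but it holds on every compact variety.

**Proposition 3 (Bounded Length Near One).** *Let $R$ satisfy Assumption 1, and let $V\subseteq R$ be a finite-dimensional subspace. Then $1+g$ has length at most $\nu_d$ for all $g$ in some neighbourhood of $0$ in $V$.*

### 3.2 From Local to Global Representations

One more square removes the smallness hypothesis from Proposition 2.

**Theorem 4 (The Torus and the Cube).**

*(i) Let $f\in\mathcal T_D$ be strictly positive, with $\max f\le\kappa\min f$, where $D\ge1$ and $\kappa\ge2$. Then $f$ is a sum of $2^n+1$ squares of elements of $\mathcal T_M$, where*
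$$M\le C_nD\sqrt\kappa\,\log(\kappa D)$$
*and $C_n$ depends only on $n$.*

*(ii) Every real polynomial that is positive on $[-1,1]^n$ has the form $q^2+\sum_{I\subseteq[n]}w_Ip_I^2$, with real polynomials $q$ and $p_I$.*

Applying Proposition 3 to the weights $w_I$ leads to our first main result.

**Theorem 5 (A Pfister Bound for Schmüdgen's Theorem).** *Let $R$ satisfy Assumption 1. Every $f\in R$ that is positive on $X(R)$ has length at most*
$$1+2^{2d+2}\nu_d\le2^{6d+1}.$$

#### 3.2.1 Discussion: The Hypotheses Cannot Be Dropped

By Fact D, strict positivity cannot be replaced by the assumption that $f$ is a sum of squares when $d\ge3$.

Compactness is also needed. In $\mathbb R[x_1,x_2]$, the sums of $k$ squares of a given maximal degree form a closed set. Thus, if a sum of squares $g$ has length greater than $k$, so does the positive polynomial $g+\varepsilon$ for small $\varepsilon>0$. By Fact D, such a $g$ exists for every $k$.

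### 3.3 The Pythagoras Number of a Compact Surface

In dimension two, zeros can be allowed. By Noether normalization, an algebra of dimension at most two is a finite module over a subalgebra $\mathbb R[y_1,y_2]$ generated by two elements.

**Theorem 6 (Compact Surfaces Have Finite Pythagoras Number).** *Let $R$ satisfy Assumption 1 with $d=2$. If $R$ is generated by $t$ elements as a module over $\mathbb R[y_1,y_2]$, then*
$$p(R)\le2^{17}t^2.$$

Together with Fact D, this decides finiteness for every compact real algebraic set.

**Corollary 7 (The Compact Dichotomy).** *Let $X$ be a compact real algebraic set. Then $p(\mathbb R[X])<\infty$ if and only if $\dim X\le2$.*

For the sphere, $t=2$. Hence, by Scheiderer (2006), every non-negative polynomial on $S^2$ is a sum of $2^{19}$ squares in $\mathbb R[S^2]$.

### 3.4 Applications

**Corollary 8 (Certificates of Bounded Length).** *Let $K=\{g_1\ge0,\dots,g_s\ge0\}\subseteq\mathbb R^n$ be compact, where the $g_i$ are polynomials. Let $f$ be a polynomial that is positive on $K$.*

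*(i) **Schmüdgen's form.** One has $f=\sum_{I\subseteq[s]}\sigma_I\prod_{i\in I}g_i$, where each $\sigma_I$ has length at most $2^{6n+1}$.*

*(ii) **Putinar's form.** If $g_1=r^2-|x|^2$, then $f=\sigma_0+\sigma_1g_1+\sum_{i\ge2}q_i^2g_i$, where $\sigma_0$ and $\sigma_1$ have length at most $2^{6n+1}$.*

*(iii) **Reznick's form.** If $F$ is a positive definite form in $n\ge2$ variables, then $|x|^{2r}F$ is a sum of $2^{6n-5}$ squares of forms for some integer $r\ge0$.*

## 4. Main Results on Manifold-Valued Polynomials

Let $X\subseteq\mathbb R^N$ be a compact real algebraic set. Let $Y$ be an orbit of $SO(k)$ in a finite-dimensional continuous real representation. Examples are spheres, projective spaces, Grassmannians and $SO(k)$ itself. The matrix entries of such a representation are polynomials on $SO(k)$.

Write $\mathcal P_D(X,Y)$ for the polynomial maps of degree at most $D$ that send $X$ *exactly* into $Y$. Kratsios and Papon observed that a target can be approximated by a class of models only if it can be deformed into one of them. For polynomial models and large $k$, this condition is also sufficient.

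**Theorem 9 (Deformability Is Sufficient for Approximation).** *Suppose that $\dim X\le d$, where $d\ge1$, and that $k\ge2^{6d}$. Let $f:X\to Y$ be continuous.*

*(i) **Universality.** The map $f$ is a uniform limit of polynomial maps $X\to Y$ if and only if it is homotopic to one.*

*(ii) **Rate.** If these conditions hold, $X$ is a smooth submanifold, and $f\in C^\alpha$ for some $\alpha>0$, then*
$$\inf_{g\in\mathcal P_D(X,Y)}\ \max_{x\in X}|f(x)-g(x)|=O(D^{-\alpha})\qquad(D\to\infty).$$

The set $X$ is triangulable, so every map $X\to S^m$ with $m>d$ is null-homotopic. We obtain the following.

**Corollary 10 (A Weierstrass Theorem for Sphere-Valued Maps).** *If $\dim X\le d$, where $d\ge1$, and $m\ge2^{6d}$, then polynomial maps are dense in $C(X,S^m)$.*

Some lower bound on $m$ is necessary. By Wood (1968), polynomial maps $S^d\to S^m$ are constant if $m<2^j\le d$ for some $j$.

### 4.1 Application: Networks Without a Readout Layer

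Since $4ab=(a+b)^2-(a-b)^2$, every polynomial map is computed exactly by a feedforward network with activation $s\mapsto s^2$. In the setting of Corollary 10, such networks are therefore universal even when their outputs on $X$ must lie exactly on the sphere. No exponential map or normalization is required.

## Conclusion

On a compact real variety, strictly positive polynomials are sums of a number of squares that depends only on the dimension. On each compact surface, all sums of squares have bounded length. The same local constructions give polynomial approximation into large rotation groups and their orbits at the unconstrained Jackson rate.

### Future Work

We do not claim that our constants are optimal, and we do not know how close Theorem 5 can be brought to Pfister's $2^d$. We have not treated Pythagoras numbers of non-compact surfaces, or Theorem 9 for small $k$.

## Appendix A. Proofs

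### A.1 Proof of Proposition 2

**Step 1 – The reference point.** For $I\subseteq[n]$, put
$$v_I(t)=\prod_{i\in I}\sin(Mt_i)\prod_{i\notin I}\cos(Mt_i).$$
Then $v_I\in\mathcal T_M$ and $\sum_Iv_I^2=1$.

**Step 2 – Inverting the linearization.** In one variable, define linear operators by $L_01=\cos Mt$, $L_11=\sin Mt$, and
$$L_0e^{\pm ijt}=e^{\pm i(j-M)t},\qquad L_1e^{\pm ijt}=\pm i\,e^{\pm i(j-M)t}\qquad(1\le j\le2M).$$
They commute with complex conjugation and satisfy
$$\cos(Mt)\,L_0u+\sin(Mt)\,L_1u=u.$$
If $u$ is even, then $L_0u$ is even and $L_1u$ is odd.

Let $L_I:\mathcal T_{2M}\to\mathcal T_M$ act by $L_1$ in the variables indexed by $I$, and by $L_0$ in the others. Each character is sent to a function of Wiener norm one. Therefore
$$\sum_Iv_IL_Iu=u,\qquad\|L_Iu\|_A\le\|u\|_A.$$

**Step 3 – The fixed point.** For $u\in\mathcal T_{2M}$, put $q_I=v_I+\frac12L_Iu$. Then
$$\sum_Iq_I^2=1+u+\tfrac14\sum_I(L_Iu)^2.$$
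We thus need a fixed point of the map $\Phi(u)=e-\frac14\sum_I(L_Iu)^2$ from $\mathcal T_{2M}$ to itself.

On the ball $\|u\|_A\le2^{-n}$ we have $\|\Phi(u)\|_A\le2^{-n-1}+2^{-n-2}$, so $\Phi$ preserves this ball. Its Lipschitz constant there is at most $\frac14\cdot2^n\cdot2\cdot2^{-n}=\frac12$. Banach's fixed point theorem proves (i).

In case (ii), $\Phi$ preserves the functions that are even in every variable, so its fixed point is such a function. Then $q_I$ is odd in $t_i$ for $i\in I$ and even in the other variables. Hence
$$q_I(t)=p_I(\cos t_1,\dots,\cos t_n)\prod_{i\in I}\sin t_i,$$
where $p_I$ has degree at most $M$ in each variable. The required identity holds on the cube, and therefore identically. ∎

### A.2 Proof of Proposition 3

We may assume that $R\ne0$.

**Step 1 – Removing real points at infinity.** Choose algebra generators $\xi_1,\dots,\xi_s$ of $R$. For large $C>0$, Fact A writes $C^2-\sum_i\xi_i^2$ as a sum of squares. Adjoin the elements being squared to the list of generators, and divide all generators by $C$. This gives generators $x_1,\dots,x_N$ with $\sum_jx_j^2=1$. The number $N$ will not enter the bound.

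Let $F_j$ be the span of the monomials of degree at most $j$ in these generators, with $F_{-1}=0$. Put
$$S=\bigoplus_{j\ge0}S_j,\qquad S_j=F_j/F_{j-1}.$$
This graded algebra is generated by the classes $\bar x_j\in S_1$, and $\sum_j\bar x_j^2=0$. The growth of $\dim F_j$ shows that $\dim S=\dim R\le d$. Graded Noether normalization gives $y_1,\dots,y_d\in S_1$, some possibly zero, such that $S$ is a finite module over $\mathbb R[y_1,\dots,y_d]$.

The degree-zero part of $S[y_i^{-1}]$ is finite over the subalgebra generated by the $y_j/y_i$ with $j\ne i$. It therefore has dimension at most $d-1$. It has no real point, because $\sum_j(\bar x_j/y_i)^2=0$ while $1$ is a real linear combination of the $\bar x_j/y_i$. By Fact B, $-1$ is a sum of
$$\ell=2^d+d-2$$
squares in this ring. Clearing denominators, we find for all large $a$ and every $i$ that
$$-y_i^{2a}\ \text{is a sum of }\ell\text{ squares of elements of }S_a.\tag{3}$$
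This also holds if $y_i$ is nilpotent.

**Step 2 – An isotropic leading term.** Take $a$ so large that (3) holds and that $S$ is generated over $\mathbb R[y]$ by homogeneous elements of degree at most $a$. Put $m=2da$.

Consider the monomials $y^{a\beta}\in S_m$, where $\beta\in\mathbb N^d$ and $\sum_i\beta_i=2d$. There are $\frac13\binom{3d}{d}$ such multi-indices. Each monomial is a multiple of some $y_i^a$. By (3), it can be extended to an $(\ell+1)$-tuple in $S_m$ whose squares sum to zero. Concatenating these tuples gives
$$\bar v\in S_m^L,\qquad|\bar v|^2=0,\qquad L=\tfrac13\tbinom{3d}{d}(\ell+1).$$

We claim that
$$S_j=\bar v\cdot S_{j-m}^L\qquad(j\ge3da).\tag{4}$$
Indeed, $S_j$ is spanned by products of a module generator and a monomial $y^\gamma$ with $\sum_i\gamma_i\ge(3d-1)a$. For such a monomial,
$$\sum_i\lfloor\gamma_i/a\rfloor>\sum_i\gamma_i/a-d\ge2d-1.$$
Thus $y^\gamma$ is divisible by one of the $y^{a\beta}$, which proves (4).

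**Step 3 – Lowering the degree.** We claim that for every $g\in F_{4da-1}$ there is a $v\in F_{2da}^L$ such that
$$|v|^2-g\in F_{3da-1},\qquad v\cdot F_{2da}^L+F_{3da-1}=F_{4da}.\tag{5}$$

Start with any lift $v\in F_m^L$ of $\bar v$. Then $|v|^2-g\in F_{2m-1}$. Suppose that $|v|^2-g\in F_j$, where $3da\le j\le2m-1$. By (4), there is a $u\in F_{j-m}^L$ with
$$2v\cdot u\equiv g-|v|^2\pmod{F_{j-1}}.$$
Since $2(j-m)\le j-1$, we get $|v+u|^2-g\in F_{j-1}$. Since $j-m<m$, the tuple $v+u$ still lifts $\bar v$.

Descending induction on $j$ proves the first assertion in (5). The second holds for every lift of $\bar v$, by applying (4) successively with $j=4da,\dots,3da$.

**Step 4 – The reference point.** Let $c$ be a large integer and put $M=32dc$. Apply Step 3 three times, as follows.

| Tuple | $a$ | $g$ | Conclusion |
|---|---|---|---|
| $v_1$ | $16c$ | $0$ | $\lvert v_1\rvert^2\in F_{48dc-1}$ |
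| $v_2$ | $12c$ | $-\lvert v_1\rvert^2$ | $\lvert v_1\rvert^2+\lvert v_2\rvert^2\in F_{36dc-1}$ |
| $v_3$ | $9c$ | $-\lvert v_1\rvert^2-\lvert v_2\rvert^2$ | $\lvert v_1\rvert^2+\lvert v_2\rvert^2+\lvert v_3\rvert^2\in F_{27dc-1}$ |

By the three instances of (5), the concatenation $v=(v_1,v_2,v_3)\in F_M^{3L}$ satisfies
$$|v|^2\in F_M,\qquad v\cdot F_M^{3L}+F_M=F_{2M}.\tag{6}$$
We take $c$ large enough that $V\subseteq F_{2M}$.

**Step 5 – Conclusion.** Consider the polynomial map between finite-dimensional spaces
$$\Psi:\mathbb R\times F_M^{3L}\times F_M\to F_{2M},\qquad\Psi(\eta,u,h)=|u|^2+2h+\eta^2h^2.$$
It vanishes at $(0,v,-|v|^2/2)$. By (6), its differential in $(u,h)$ is surjective there.

The implicit function theorem gives an $\eta>0$ and a neighbourhood $U$ of $0$ in $F_{2M}$ such that every $g\in U$ equals $\Psi(\eta,u,h)$ for some $(u,h)$. Then
$$1+\eta^2g=|\eta u|^2+(1+\eta^2h)^2.$$
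This is a sum of $3L+1=\nu_d$ squares. ∎

### A.3 Proof of Theorem 4

(i) Scale $f$ so that $2\le f\le2\kappa$. The substitution $s=\kappa+1+(\kappa-1)x$ maps $[-1,1]$ onto $[2,2\kappa]$. Put $\rho=1+\kappa^{-1/2}$. The corresponding ellipse has major semi-axis at most $1+1/(2\kappa)$. Hence
$$\sqrt{s-1}=\sqrt{\kappa+(\kappa-1)x}$$
is holomorphic inside it and bounded by $\sqrt{3\kappa}$.

Bernstein's theorem gives a polynomial $P_K$ of degree at most $K$ with $|P_K(s)-\sqrt{s-1}|\le4\kappa\rho^{-K}$ on $[2,2\kappa]$. Consequently,
$$f=P_K(f)^2+1+e,\qquad e\in\mathcal T_{2KD},\qquad\|e\|_\infty\le24\kappa^2\rho^{-K}.$$

Take $K=\lceil C\sqrt\kappa\log(\kappa D)\rceil$, with $C\ge2$. Then $\rho^{-K}\le(\kappa D)^{-C/2}$ and $4KD+1\le10C(\kappa D)^2$. By (2),
$$\|e\|_A\le24\,(10C)^{n/2}(\kappa D)^{n+2-C/2}.$$
Since $\kappa D\ge2$, this is at most $2^{-n-1}$ when $C$ is large in terms of $n$. Now apply Proposition 2(i) with $M=KD$.

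(ii) Given a polynomial $F$ that is positive on the cube, apply this argument to $f(t)=F(\cos t_1,\dots,\cos t_n)$. After scaling, the error $e$ comes from the polynomial $E=F-P_K(F)^2-1$. Thus Proposition 2(ii) applies. ∎

### A.4 Proof of Theorem 5

**Lemma 11 (Generic Coordinates).** *Let $R=\mathbb R[x_1,\dots,x_N]/J$ have dimension at most $d$. For almost every real $(2d+1)\times N$ matrix $\Lambda$, the tuple $z=\Lambda x$ separates the $\mathbb R$-algebra homomorphisms $R\to\mathbb C$, and $R$ is integral over $\mathbb R[z]$.*

*Proof.* Integrality is Noether normalization with generic linear forms.

For separation, let $W\subseteq\mathbb C^N$ be the zero set of $J$. Consider the pairs $(\Lambda,w)$ such that $\Lambda$ is a complex matrix, $w\in(W-W)\setminus\{0\}$, and $\Lambda w=0$. They form a constructible set of dimension at most
$$2d+(2d+1)(N-1)<(2d+1)N.$$
The matrices that are not injective on $W$ therefore lie in a proper algebraic subset. Its real points have measure zero. ∎

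*Proof of Theorem 5.*

**Step 1 – Reduction to boundedly many variables.** Put $n=2d+2$. Take $z_1,\dots,z_{n-1}$ from Lemma 11, and put $z_n=f$.

The elements $w_I(\varepsilon z)-1$ lie in a fixed finite-dimensional subspace of $R$, and they tend to zero with $\varepsilon$. Replace $z$ by $\varepsilon z$ for a small $\varepsilon>0$. Proposition 3 then gives
$$w_I(z)\ \text{has length at most }\nu_d\qquad(I\subseteq[n]).\tag{7}$$
We now have $f=F_0(z)$, where $F_0(Z)=Z_n/\varepsilon$.

**Step 2 – Replacing the target.** Let $H_1,\dots,H_s$ generate the kernel of the map $\mathbb R[Z]\to R$ given by $Z\mapsto z$. A common real zero $\zeta$ of the $H_j$ defines a homomorphism $\mathbb R[z]\to\mathbb R$. By integrality, it extends to a homomorphism $\chi:R\to\mathbb C$.

The homomorphisms $\chi$ and $\bar\chi$ agree on $z$, so they are equal by Lemma 11. Thus $\chi\in X(R)$, and $F_0(\zeta)=\chi(f)>0$.

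It follows that $\sum_jH_j^2$ is positive on the compact set $[-1,1]^n\cap\{F_0\le0\}$. For large $\lambda$, the polynomial
$$F=F_0+\lambda\sum_jH_j^2$$
is therefore positive on the whole cube. It still satisfies $F(z)=f$.

**Step 3 – Conclusion.** Theorem 4(ii) gives
$$f=q(z)^2+\sum_{I\subseteq[n]}w_I(z)\,p_I(z)^2.$$
By (7), the length of $f$ is at most $1+2^n\nu_d$. By (1), this is at most $2^{6d+1}$. ∎

### A.5 Proof of Theorem 6

Let $P=\mathbb R[Y_1,Y_2]$. We identify $P^t$ with the linear forms in variables $U_1,\dots,U_t$ over $P$. The next lemma absorbs the zeros of a sum of squares into boundedly many linear forms.

**Lemma 12 (A Positive Gram Matrix of Bounded Size).** *Let $G=\sum_jg_j^2$ be a finite sum with $g_j\in P^t$, and let $C\subseteq\mathbb R^2$ be compact. There are an integer $k\le4t$, linear forms $\beta_1,\dots,\beta_k\in P^t$, and a symmetric $k\times k$ matrix $T$ over $P$, such that $T$ is positive definite on $C$ and*
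$$G=\sum_{i,j}T_{ij}\beta_i\beta_j.$$

*Proof.* We may assume that $G\ne0$.

**Step 1 – Reduction to finitely many degenerate points.** Let $E_0\subseteq P^t$ be the submodule generated by the $g_j$. Let $E/E_0$ be the largest submodule of finite length in $P^t/E_0$.

Every non-zero localization of $P^t/E$ at a maximal ideal has depth at least one. By the Auslander–Buchsbaum formula, it has projective dimension at most one. Hence $E$ is projective. By Seshadri (1958), $E$ is free, of some rank $r\le t$.

We express the $g_j$ in a basis of $E$ and treat the basis elements as new variables. It therefore suffices to prove the lemma for forms $g_j\in P^r$ that generate a submodule of finite colength. Their coefficient matrix has rank $r$ at all but finitely many points of $\mathbb C^2$.

**Step 2 – Selecting $2r$ forms.** Choose $r$ of the $g_j$ whose determinant $\Delta$ is non-zero. On each irreducible component of $\{\Delta=0\}\subseteq\mathbb C^2$, choose a point where the full coefficient matrix has rank $r$. Then $r$ generic real linear combinations of the $g_j$ are independent at all these points. If $\Delta'$ is their determinant, the ideal $\mathfrak c=(\Delta,\Delta')$ has finite codimension in $P$.

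Multiply these $2r$ forms by a small positive constant, and call them $c_1,\dots,c_{2r}$. They are small real linear combinations of the $g_j$, so
$$G'=G-\sum_ic_i^2$$
is still a sum of squares of linear forms. Cramer's rule gives
$$\mathfrak c\,P^r\subseteq\sum_iPc_i.\tag{8}$$

**Step 3 – Representation at the degenerate points.** Let $\mathfrak m\supseteq\mathfrak c$ be a maximal ideal. We claim that $G'$ is a sum of $2r$ squares of linear forms over the completion $\hat P_{\mathfrak m}$.

Suppose that the residue field is $\mathbb C$. Then $\hat P_{\mathfrak m}$ contains $\sqrt{-1}$, by Hensel's lemma. Write $G'=\sum_{i=1}^rU_ih_i$ with linear forms $h_i$. Each product $U_ih_i$ is a difference of two squares, and hence a sum of two squares.

Suppose that the residue field is $\mathbb R$, and translate so that $\mathfrak m=(Y_1,Y_2)$. Fact C writes $G'$ as a sum of $2r$ squares of linear forms over $\mathbb R((Y_1))[Y_2]$. No coefficient has a pole in $Y_1$. Otherwise the terms with the highest pole would give a non-trivial vanishing sum of squares in $\mathbb R[Y_2,U]$. This proves the claim.

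The Artinian ring $P/\mathfrak c^3$ is a finite product of quotients of these completions. Hence there are $b_1,\dots,b_{2r}\in P^r$ such that all coefficients of $G'-\sum_jb_j^2$ lie in $\mathfrak c^3$. By (8),
$$G=\sum_jb_j^2+\sum_{i,j}(\delta_{ij}+H_{ij})\,c_ic_j,\qquad H_{ij}=H_{ji}\in\mathfrak c.\tag{9}$$

**Step 4 – Positivity at each point.** Let $\beta=(b,c)$, so that $k=4r$. For symmetric matrices $T$ over $P$, put $\sigma(T)=\sum_{i,j}T_{ij}\beta_i\beta_j$. Equation (9) gives a solution $T_0$ of $\sigma(T)=G$ that equals the identity at every real zero of $\mathfrak c$.

Let $\xi\in\mathbb R^2$ be any other point. The forms $c_i(\xi)$ span $\mathbb R^r$, so $G(\xi)$ is positive definite. For small $\delta>0$, the form $G(\xi)-\delta\sum_i\beta_i(\xi)^2$ is a sum of squares of linear combinations of the $\beta_i(\xi)$. Thus there is a positive definite real matrix $T'$ with $\sigma_\xi(T')=G(\xi)$, where $\sigma_\xi$ is the specialization of $\sigma$ at $\xi$.

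The map $\sigma_\xi$ is onto the real quadratic forms in $r$ variables. Hence $\sigma$ becomes a split surjection after localization at $\xi$. Every element of $\ker\sigma_\xi$ therefore lifts to the localized kernel. After multiplication by a denominator with value $1$ at $\xi$, it lifts to $\ker\sigma$.

Lift $T'-T_0(\xi)$ in this way and add $T_0$. We conclude that for *every* $\xi\in\mathbb R^2$, some polynomial solution of $\sigma(T)=G$ is positive definite at $\xi$.

**Step 5 – Patching.** Cover $C$ by finitely many open sets, on each of which some solution $T_l$ is positive definite. Take a subordinate continuous partition of unity $(\varphi_l)$ on $C$. Then $\sum_l\varphi_lT_l$ is positive definite on $C$.

Approximate all but one of the $\varphi_l$ uniformly by polynomials $\psi_l$, and define the last $\psi_l$ by $\sum_l\psi_l=1$. The matrix $T=\sum_l\psi_lT_l$ satisfies $\sigma(T)=G$. It is positive definite on $C$ if the approximations are close enough. ∎

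*Proof of Theorem 6.* Let $e_1,\dots,e_t$ generate $R$ over $\mathbb R[y_1,y_2]$, and let $f=\sum_ja_j^2$. Under the substitution $Y\mapsto y$, $U\mapsto e$, each $a_j$ is the image of a linear form $g_j\in P^t$. Apply Lemma 12 with $C=y(X(R))$, and substitute. We obtain
$$f=\beta^\top T\beta,\qquad\beta\in R^k,\quad k\le4t,$$
where $T$ is a symmetric matrix over $R$ that is positive definite on $X(R)$.

Let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$. The matrices
$$B_{ij}=(u_i+u_j)(u_i+u_j)^\top\qquad(i\le j)$$
form a basis of the real symmetric matrices. For small $\delta>0$, the matrix $T-\delta\sum_{i\le j}B_{ij}$ is positive definite on $X(R)$. Approximate its square root uniformly on $X(R)$ by a matrix $Q$ over $R$. Then
$$T=Q^\top Q+\sum_{i\le j}h_{ij}B_{ij},$$
where each $h_{ij}\in R$ is uniformly close to $\delta$, and hence positive, on $X(R)$. Therefore
$$f=|Q\beta|^2+\sum_{i\le j}h_{ij}(\beta_i+\beta_j)^2.$$
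By Theorem 5, each $h_{ij}$ has length at most $2^{13}$. So $f$ has length at most
$$4t+2t(4t+1)\,2^{13}\le2^{17}t^2.\qquad∎$$

### A.6 Proof of Corollary 8

(i) The algebra $R=\mathbb R[x,y_1,\dots,y_s]/(y_i^2-g_i:i\in[s])$ is free over $\mathbb R[x]$, with basis $y^I=\prod_{i\in I}y_i$. It has dimension $n$. Its real points form a compact set on which $f$ is positive. Theorem 5 gives
$$f=\sum_{j\le2^{6n+1}}\Big(\sum_Ip_{j,I}\,y^I\Big)^2.$$
Comparing coefficients of $y^\emptyset$ proves the claim, with $\sigma_I=\sum_jp_{j,I}^2$.

(ii) Put $h_i=\max(-g_i,0)$. For large $\lambda$, the function
$$f-\lambda\sum_{i\ge2}h_i^2g_i=f+\lambda\sum_{i\ge2}h_i^3$$
is positive on the ball $\{g_1\ge0\}$. Approximate $\sqrt\lambda\,h_i$ by polynomials $q_i$, so that $f-\sum_{i\ge2}q_i^2g_i$ remains positive there. Now apply (i) with the single constraint $g_1$.

(iii) Let $R\subseteq\mathbb R[S^{n-1}]$ be the subalgebra generated by the products $x_ix_j$. It has dimension $n-1$. At a real point of $R$, the matrix $(x_ix_j)$ is real and symmetric, with rank one and trace one. It therefore equals $\xi\xi^\top$ for some $\xi\in S^{n-1}$.

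Thus Theorem 5 applies, and it writes $F$ on the sphere as a sum of $2^{6n-5}$ squares of even polynomials. Use powers of $|x|^2$ to homogenize these polynomials to a common large even degree. The resulting sum of squares is $|x|^{2r}F$ for some $r$. ∎

### A.7 Proof of Theorem 9

Sufficiently close maps into the compact manifold $Y$ are homotopic. This proves necessity in (i). We prove sufficiency and (ii) together.

**Step 1 – Coordinates.** Put $n=2d+1$, and choose $z:X\to\mathbb R^n$ by applying Lemma 11 to $\mathbb R[X]$. This map is injective. If $X$ is a smooth submanifold, a generic choice is also an embedding, by Whitney's projection argument.

After scaling $z$, we have $z(X)\subseteq(-1,1)^n$. As in (7), we may also arrange that
$$w_I(z)=\sum_{l=1}^{\nu_d}\omega_{I,l}^2,\qquad\omega_{I,l}\in\mathbb R[X].$$

**Step 2 – Approximating one plane rotation.** Let $\theta\in C^\alpha([-1,1]^n)$, and put $u=(\cos\frac\theta2,\sin\frac\theta2)$. Jackson's theorem gives polynomial maps $p_0$ of degree at most $D$ with $|p_0-u|\le\varepsilon$ on the cube. Here $\varepsilon=CD^{-\alpha}$, with a fixed $C>0$. Assume that $D$ is so large that $3\varepsilon\le\frac12$.

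Apply the Newton–Schulz iteration
$$s_j=1-|p_j|^2,\qquad p_{j+1}=(1+s_j/2)\,p_j.$$
Then $s_{j+1}=\frac34s_j^2+\frac14s_j^3$. On the cube, it follows that
$$|s_j|\le(3\varepsilon)^{2^j},\qquad|p_j-u|=O(\varepsilon),\qquad\deg p_j\le3^jD.$$

Fix $j$ such that $\alpha(2^j-2)>n/2$, and put $\tilde p=\sqrt{1-\varepsilon^2}\,p_j$. Then
$$1-|\tilde p|^2=\varepsilon^2(1+E),\qquad E=\varepsilon^{-2}(1-\varepsilon^2)s_j.$$
The polynomial $E$ has degree at most $2\cdot3^jD$, and its maximum modulus on the cube is $o(D^{-n/2})$. By (2), Proposition 2(ii) applies for large $D$. It gives $1+E=\sum_Iw_Iq_I^2$, with polynomials $q_I$ of degree $O(D)$.

Define
$$v=\Big(\tilde p(z),\ \big(\varepsilon\,\omega_{I,l}\,q_I(z)\big)_{I,l},\ 0,\dots,0\Big):X\to\mathbb R^k.$$
There are enough coordinates, since $2+2^n\nu_d\le2^{6d}\le k$ by (1). The map $v$ has degree $O(D)$. It satisfies $|v|=1$ on $X$, and it is within $O(D^{-\alpha})$ of $(u\circ z,0)$.

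Let $e_1$ be the first basis vector of $\mathbb R^k$. The product of reflections
$$(\mathrm{Id}-2vv^\top)(\mathrm{Id}-2e_1e_1^\top)$$
is a polynomial map $X\to SO(k)$ of degree $O(D)$. It is within $O(D^{-\alpha})$ of the rotation through the angle $\theta\circ z$ in the first coordinate plane. The same construction works in every coordinate plane.

By the Stone–Weierstrass theorem, every continuous function on $X$ is a uniform limit of polynomials in $z$. Hence coordinate-plane rotations through continuous angles are uniform limits of polynomial maps into $SO(k)$. If $X$ is smooth, every $C^\alpha$ function on $X$ has the form $\theta\circ z$ with $\theta\in C^\alpha([-1,1]^n)$, by a tubular neighbourhood and a cut-off. Rotations through $C^\alpha$ angles are then approximated at the rate $O(D^{-\alpha})$.

**Step 3 – A local readout.** For $\theta\in\mathbb R^{k(k-1)/2}$, let $g(\theta)$ be the product, in a fixed order, of the rotations through the angles $\theta_{ij}$ in the coordinate planes. For each $y\in Y$, the differential of $\theta\mapsto g(\theta)y$ at $0$ is onto $T_yY$. The orthogonal complements of its kernels form a smooth vector bundle over $Y$.

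On this bundle, the map $(y,\theta)\mapsto(y,g(\theta)y)$ identifies the zero section with the diagonal of $Y\times Y$. Its differential is invertible along the zero section. Since $Y$ is compact, the inverse function theorem gives a radius $r_Y>0$ and a smooth map $\Theta$ such that
$$g(\Theta(y,y'))\,y=y'\qquad\text{whenever }y,y'\in Y\text{ and }|y-y'|<r_Y.$$

**Step 4 – Following the homotopy.** Let $f$ be homotopic to a polynomial map $f_0$. Subdividing the homotopy gives maps $f_0,f_1,\dots,f_J=f$ whose consecutive uniform distances are less than $r_Y$. In case (ii), we may take the intermediate maps to be smooth. Then
$$f=g\big(\Theta(f_{J-1},f_J)\big)\cdots g\big(\Theta(f_0,f_1)\big)\,f_0.$$
Thus $f$ is obtained from $f_0$ by a fixed finite product of coordinate-plane rotations. Their angles are continuous, and they are $C^\alpha$ in case (ii).

Replace each rotation by its approximation from Step 2. The representation is polynomial, so the result is a polynomial map $X\to Y$. These maps converge uniformly to $f$, which proves (i). In case (ii), they have degree $O(D)$ and error $O(D^{-\alpha})$, because the representation is Lipschitz on $SO(k)$. This proves (ii). ∎

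## References

K. Błachut and T. Kowalczyk. Sums of squares on hypersurfaces. *Results Math.* 79, 2024.

J. Bochnak and W. Kucharz. On approximation of maps into real algebraic homogeneous spaces. *J. Math. Pures Appl.* 161:111–134, 2022.

S. Burgdorf, C. Scheiderer and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. *Comment. Math. Helv.* 87:113–140, 2012.

M. D. Choi, Z. D. Dai, T. Y. Lam and B. Reznick. The Pythagoras number of some affine algebras and local algebras. *J. Reine Angew. Math.* 336:45–82, 1982.

M. D. Choi, T. Y. Lam and B. Reznick. Sums of squares of real polynomials. *Proc. Sympos. Pure Math.* 58(2):103–126, 1995.

M. A. Dritschel. On factorization of trigonometric polynomials. *Integral Equations Operator Theory* 49:11–42, 2004.

J. F. Fernando, J. M. Ruiz and C. Scheiderer. Sums of squares of linear forms. *Math. Res. Lett.* 13, 2006.

R. Fröberg, G. Ottaviani and B. Shapiro. On the Waring problem for polynomial rings. *Proc. Natl. Acad. Sci. USA* 109:5600–5602, 2012.

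A. Kratsios and L. Papon. Universal approximation theorems for differentiable geometric deep learning. *J. Mach. Learn. Res.* 23, 2022.

J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11:796–817, 2001.

L. Mahé. Level and Pythagoras number of some geometric rings. *Math. Z.* 204:615–629, 1990.

P. Oswald and T. Shingel. Splitting methods for SU(N) loop approximation. arXiv:math/0612645, 2006.

A. Pfister. Zur Darstellung definiter Funktionen als Summe von Quadraten. *Invent. Math.* 4:229–237, 1967.

M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42:969–984, 1993.

B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.* 220:75–97, 1995.

C. Scheiderer. Sums of squares on real algebraic surfaces. *Manuscripta Math.* 119:395–410, 2006.

C. Scheiderer. Sum of squares length of real forms. *Math. Z.* 286:559–570, 2017.

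K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. *Math. Ann.* 289:203–206, 1991.

M. Schweighofer. An algorithmic approach to Schmüdgen's Positivstellensatz. *J. Pure Appl. Algebra* 166:307–319, 2002.

C. S. Seshadri. Triviality of vector bundles over the affine space $K^2$. *Proc. Natl. Acad. Sci. USA* 44:456–458, 1958.

R. Wood. Polynomial maps from spheres to spheres. *Invent. Math.* 5:163–168, 1968.
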